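# Limits to eliminating phylogenetic terraces by deleting taxa

Claude

*Autonomous unpublished manuscript*

*Abstract.*—Missing sequences can place a tree on a terrace of equally scoring alternatives. One proposed remedy is to delete as few taxa as possible so that the loci determine the remaining tree. An efficient exact method is known for two loci, and Sanderson et al. left three or more loci open. We prove five results for unrooted binary trees with $n$ taxa and $k$ loci. First, when $k$ is part of the input, the problem is $\Sigma_2^p$-complete. Under the exponential time hypothesis it cannot be solved in time $2^{o(k^2/\log^2k)}n^{O(1)}$. Second, it can be solved in time $2^{O(k^6\log k)}n^{O(1)}$, which is polynomial for each fixed $k$. Third, if some taxon is sampled for every locus, the exponential factor drops to $2^k$, and any smaller base would carry over to Set Cover. Fourth, keeping the best-sampled locus retains at least $n/k$ taxa, and for unbounded $k$ this guarantee is essentially optimal unless P = NP. For every $\varepsilon>0$ it is NP-hard to distinguish an optimum of at least $(1-\varepsilon)n$ from one of at most $(1+\varepsilon)n/k$. Fifth, a single best deletion for several trees can be found in polynomial time for two loci, but finding it is NP-hard for two trees and three loci.

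(Keywords: phylogenetics, terrace, taxon deletion, defining label set, computational complexity)

---

When loci are sampled for different taxa, several trees may induce the same subtree at every locus. Parsimony and edge-unlinked likelihood give these trees the same score, so they form a terrace (Sanderson et al. 2011). Sanderson et al. (2015) showed that terraces can distort bootstrap and Bayesian support, and they singled out taxon deletion as a promising remedy. The task of finding a smallest deletion is the *maximum defining label set* (MDLS) problem. They reported an efficient exact solution for two loci and only heuristics beyond that. They also asked how to reconcile the different deletions required by the trees in a bootstrap or posterior sample.

The closest complexity results concern a fixed set of taxa. Deciding whether quartets define a given unrooted tree is coNP-complete (Habib and Stacho 2010; Bonet et al. 2012), so MDLS is coNP-hard when the number of loci is unbounded. Compatibility of $k$ unrooted trees is fixed-parameter tractable in $k$ (Bryant and Lagergren 2006; Baste et al. 2017). So is the question of whether a coverage pattern determines *every* tree, for which Parvini et al. (2020) also give a deletion heuristic. These results do not settle the cost of choosing an optimal deletion.

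Here we show how far the two-locus solution extends and where it must stop. The main lower bound comes from storing about $k^2$ independent deletion choices in $k$ loci, in such a way that an alternative tree can read any one of them. A single fully sampled taxon removes this obstacle, although approximation remains hard.

## Background

### Definitions

*Defining sets.*—Let $T$ be an unrooted binary phylogenetic tree on a set $X$ of $n\ge4$ taxa. The $k\ge2$ loci have label sets $L_1,\dots,L_k$, whose union is $X$. For $W\subseteq X$, the *stand* of $W$ consists of the binary trees on $W$ that display every $T|(W\cap L_i)$. We call $W$ *defining* if its stand is $\{T|W\}$.

MDLS asks for a largest defining set, whose size we denote by $\mathrm{opt}$. The decision version asks whether $\mathrm{opt}$ reaches a given number. Sets of at most three taxa are defining. So is each $L_i$, and hence $\mathrm{opt}\ge n/k$. A taxon is *comprehensive* if it lies in every $L_i$.

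*Distinguished edges.*—A locus *sees* a leaf of $T|W$ if it contains that taxon. It sees an interior vertex if it has a taxon of $W$ in each of the three branches there. An edge is *distinguished* if some locus sees both of its ends. We call $W$ *taut* if every edge of $T|W$ is distinguished.

*Running times.*—The notation $O^*$ suppresses polynomial factors. We use the exponential time hypothesis (ETH) through its consequence that 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ (Impagliazzo et al. 2001).

### Properties of defining sets

Parts (a) and (b) below are classical (Steel 1992).

**Lemma 1.** *Let $|W|\ge4$.*

*(a) If $W$ is defining, it is taut. In particular, it cannot contain both taxa of a cherry of $T$ unless they share a locus.*

*(b) If $W$ is taut and contains a comprehensive taxon, it is defining.*

*(c) If $W$ is defining and $r$ is comprehensive, then $W\cup\{r\}$ is defining.*

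*(d) Let $W$ be taut, and let $B$ be the taxa on one side of an edge of $T|W$. Join two loci when they share a taxon of $B$. The resulting graph on the loci that meet $B$ is connected.*

*Proof.* (a) A nearest neighbor interchange at an undistinguished interior edge changes no locus tree. Once all interior edges are distinguished, every interior vertex is seen, so the pendant edges are distinguished too.

(b) This also follows from Lemma 8(a) in the Appendix, as noted there.

(c) If $r\notin W$, it attaches to an edge of $T|W$. A locus that distinguished this edge distinguishes all three new edges. Apply (b).

(d) Use induction on $|B|$. The graphs for the two child subtrees are connected, and a locus that sees their parent belongs to both. ∎

## New Results on Taxon Deletion

### 1. Lower bounds for exact deletion

**Theorem 2.** *When $k$ is part of the input, the decision version of MDLS is $\Sigma_2^p$-complete. Under ETH, it has no algorithm with running time $2^{o(k^2/\log^2k)}n^{O(1)}$.*

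Both statements follow from one construction. Take $m$ arrays of size $K\times K$ with entries in $\{0,1,*\}$, where $K$ is a power of two. A *filling* replaces each star by a bit. A *probe* of an array is a triple $(i,j,v)$, and it is *truthful* if entry $(i,j)$ of the filled array equals $v$.

Let $\Gamma$ be a Boolean circuit whose input is one probe for each array, written in binary, and possibly some further bits. A filling is *safe* if $\Gamma$ accepts no input whose probes are all truthful.

**Proposition 3.** *Given arrays with $s$ stars and a circuit $\Gamma$, one can construct in polynomial time an MDLS instance with $k=O(mK+|\Gamma|)$ loci such that $\mathrm{opt}\ge n-s$ if and only if a safe filling exists.*

The Appendix gives the proof. Each row and column uses a constant number of loci, and each star becomes a cherry from which one taxon must be deleted. An alternative tree can reverse some rows and columns. One pattern of reversals, shaped like the flow near a saddle point, is feasible or not according to the value of a single chosen entry.

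*Proof of Theorem 2.* The problem asks whether there is a large enough $W$ such that every other binary tree on $W$ fails to display some locus tree. It therefore lies in $\Sigma_2^p$. With $K=1$ and all entries stars, a safe filling exists exactly when $\exists x\,\forall y\,\neg\Gamma(x,y)$. Deciding this is $\Sigma_2^p$-hard (Stockmeyer 1976).

Now take a 3-CNF formula with $N$ clauses, and choose $K=O(\sqrt N)$ with $K^2\ge3N$. Index its variables by cells of a $K\times K$ array. Index its clauses in the same way, repeating clauses to fill all cells. A clause is described by $3(2\log_2K+1)$ bits, which we store in that many star-free arrays. Add three arrays of stars, intended as three copies of a truth assignment. Let $\Gamma$ accept in either of two cases:

1. The three star arrays are probed at the same cell, with values that are not all equal.
2. The star-free arrays are all probed at the same cell, and the three star arrays are probed at the three variables of the clause so described, with values that falsify it.

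A filling is safe exactly when its three copies agree and satisfy the formula. Since $m=O(\log K)$ and $|\Gamma|=O(\log^2K)$, we have $k=O(\sqrt N\log N)$. Thus $k^2/\log^2k=O(N)$, and the stated running time would contradict ETH. ∎

### 2. An exact algorithm for any number of loci

**Theorem 4.** *MDLS can be solved in time $2^{O(k^6\log k)}n^{O(1)}$. In particular, it is solvable in polynomial time for every fixed number of loci.*

The proof is in the Appendix. In any tree of the stand, each locus assigns a location to every vertex that it sees. For a taut set, the loci can disagree only at $O(k^5)$ vertices, which can be listed in advance. This gives a short summary of each partial solution and permits dynamic programming.

### 3. The effect of a comprehensive taxon

In this section and the next, $T$ is rooted at a comprehensive taxon $r$. By Lemma 1, it suffices to find a largest taut set containing $r$. A locus then sees an interior vertex exactly when it has a retained taxon in both child subtrees.

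Write $[t_1,\dots,t_h]$ for the rooted tree $(\cdots((t_1,t_2),t_3)\cdots,t_h)$. The *spine vertex* of an item is the vertex joining it to the earlier items. A locus sees this vertex exactly when it meets both that item and an earlier one.

**Theorem 5.** *With a comprehensive taxon, MDLS can be solved in time $O^*(2^k)$. An $O^*(c^k)$ algorithm for this case, with $c>1$, would solve Set Cover on a universe of $u$ elements in time $O^*(c^u)$.*

*Proof.* Let $x\ne r$ be a vertex of $T$. Consider the nonempty sets $A$ of taxa below $x$ for which $A\cup\{r\}$ is taut. Let $f_x(J,i)$ be the largest size of such a set that meets exactly the loci in $J$ and whose top vertex is seen by $i$.

At a leaf these values are immediate. Suppose $x$ has children $x_1,x_2$. Then $f_x(J,i)$ is the maximum of $f_{x_1}(J,i)$, $f_{x_2}(J,i)$, and
$$f_{x_1}(J_1,i_1)+f_{x_2}(J_2,i_2)\qquad(J_1\cup J_2=J,\quad i,i_1,i_2\in J_1\cap J_2).$$
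Here $i_1$ and $i_2$ distinguish the two new edges. For fixed $i,i_1,i_2$, this is a max-sum covering product with finite values at most $n$. Fast Möbius inversion computes it for all $J$ in time $O^*(2^k)$ (Björklund et al. 2007). The optimum is one more than the largest value at the child of $r$.

For the reduction, let $F_1,\dots,F_m$ cover a universe $U$, and let $\tau$ be the size of a smallest subcover. Use the elements of $U$ as loci, together with two more loci $a,\bar a$. Put $G_j=(s_j,(y_j,y_j'))$ and attach $r$ above
$$[g_0,G_1,g_1,\dots,G_m,g_m,\ \dots,p_e,q_e,p_e',\dots],$$
with one triple $p_e,q_e,p_e'$ for each $e\in U$. Coverage is as follows.

| Taxon | Loci |
|---|---|
| $g_j$ | $a,\bar a$ |
| $s_j$ | $a$ and the elements of $F_j$ |
| $y_j,y_j'$ | $\bar a$ |
| $p_e,p_e'$ | $a,e$ |
| $q_e$ | $e$ |

We claim that $n-\mathrm{opt}=m+\tau$. Given a smallest cover, delete $y_j,y_j'$ for each chosen set and $s_j$ for every other set. Locus $e$ distinguishes the two spine edges beside $q_e$, and $a$ or $\bar a$ distinguishes every other interior edge. This uses $m+\tau$ deletions.

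Conversely, let $W\ni r$ be taut. If it omits everything before the first triple, it omits more than $m+\tau$ taxa, so suppose it does not. It omits at least one taxon of each $G_j$, and two if it retains $s_j$. If $e$ lies in no $F_j$ with $s_j\in W$, then $W$ also omits $p_e$ or $q_e$, since otherwise the edge between their spine vertices is undistinguished. The number of retained $s_j$ plus the number of uncovered elements is at least $\tau$. This proves the claim, and $k=u+2$. ∎

A base below 2 would therefore refute the Set Cover conjecture of Cygan et al. (2016).

### 4. Limits on heuristics

**Theorem 6.** *Fix $\varepsilon\in(0,1)$ and let $k$ be part of the input. It is NP-hard to distinguish instances with $\mathrm{opt}\ge(1-\varepsilon)n$ from those with $\mathrm{opt}\le(1+\varepsilon)n/k$, even when there is a comprehensive taxon.*

Keeping the best-sampled locus has approximation ratio $k$. By the theorem, no polynomial-time method improves this ratio by a constant factor for all large $k$, unless P = NP.

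*Proof.* Take a CNF formula with variables $x_1,\dots,x_N$ and clauses $C_1,\dots,C_q$. The integers $m$ and $M$ will be chosen later. The loci are $a,\bar a$, the clauses, $d_0,\dots,d_q$, and $b_1,\dots,b_m$.

Attach $r$ above $[G_1,\dots,G_m]$, where $G_j=((B_j,y_j),P_j)$. Here $B_j$ is any rooted binary tree with $M$ taxa, and
$$P_j=[o,(x_1,\bar x_1),o,\dots,(x_N,\bar x_N),o,w_0,w_1,\dots,w_{2q}].$$
Every symbol in every $P_j$, including each occurrence of $o$, is a new taxon.

| Taxon of $G_j$ | Loci |
|---|---|
| taxa of $B_j$ | $b_j$ |
| $y_j$ | $b_j,d_q$ |
| $o$ | $a,\bar a,d_0,\dots,d_q$ |
| $x_i$ | $a$ and the clauses containing $x_i$ |
| $\bar x_i$ | $\bar a$ and the clauses containing $\bar x_i$ |
| $w_0$ | $b_j,d_0$ |
| $w_{2h-1}$ | $d_{h-1},C_h$ |
| $w_{2h}$, $h\ge1$ | $C_h,d_h$ |

We may assume that no clause contains opposite literals. A taut set then retains at most one literal from each cherry.

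If the formula is satisfiable, delete the false literals of a satisfying assignment. The spine edges of $P_j$ are distinguished first by $a$ or $\bar a$, and then by $d_0,C_1,d_1,\dots,C_q$. Locus $b_j$ distinguishes the edges in and immediately above $(B_j,y_j)$, and $d_q$ distinguishes the remaining interior edges. Hence $\mathrm{opt}\ge n-mN$.

Conversely, suppose a taut set $W\ni r$ contains two taxa of $B_j$ and a taxon of some other $G_{j'}$. We show that the formula is satisfiable, working in $T|W$.

The top vertex of $(B_j,y_j)$ is seen only by $b_j$. Its parent $t$ must also be seen by $b_j$, so $w_0$ is retained and $t$ is the top of $G_j$. The parent of $t$ is not seen by $b_j$. Thus $t$ is seen by a second locus, which can only be $d_q$.

It follows that $P_j$ retains at least two taxa, and that the edge above $P_j$ is distinguished by $d_q$. The last retained $w$ is therefore $w_{2q}$. Successive retained $w$'s must share a locus, so all of them are retained. Only $C_h$ can distinguish the spine edge between $w_{2h-1}$ and $w_{2h}$, and it does so only if a literal of $C_h$ is retained. The retained literals therefore satisfy the formula.

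Let $c$ be the number of taxa of $G_j$ outside $B_j$. For an unsatisfiable formula, at most one $B_j$ retains two or more taxa, so $\mathrm{opt}\le M+m(c+1)+1$. Put $\delta=\varepsilon/3$ and choose
$$m=\lceil(2q+3)/\delta\rceil,\qquad M=\lceil(m(c+1)+1)/\delta\rceil.$$
Then $k\le(1+\delta)m$ and $n\ge mM$. The two cases give $\mathrm{opt}\ge(1-\delta)n$ and $\mathrm{opt}\le(1+\delta)^2n/k$, respectively. ∎

### 5. Extension to several trees

Given several binary trees on $X$ and one coverage pattern, we now seek a largest set that is defining for each tree.

**Theorem 7.** *For two loci and any number of trees, this problem is solvable in polynomial time. For three loci and two trees it is NP-hard, even with a comprehensive taxon.*

*Proof.* Let $Z$ be the set of comprehensive taxa. Suppose that $|Z|\ge2$ and that every other taxon lies in exactly one locus. Two taxa outside $Z$ *conflict* in $T$ if they lie in different loci and attach to the same edge of $T|Z$.

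A set $W\supseteq Z$ is defining exactly when it contains no conflict. Without a conflict, each taxon's locus fixes its edge of attachment, and one locus fixes the whole arrangement on that edge. With a conflict, the subtrees contributed to that edge can be grouped by locus, and different orders of the groups give different trees in the stand. By Lemma 1(c), the common optimum is $\max(3,|Z|+\alpha)$, where $\alpha$ is the independence number of the union of the conflict graphs.

For two loci this graph is bipartite, so a maximum matching gives the solution. It remains to treat two loci with $|Z|\le1$. If a taut set of at least four taxa lies in neither locus, the distinguishing locus changes along some path, so both loci see some interior vertex. Lemma 1(d) then puts a taxon of $Z$ in each of its three branches, which is impossible. The optimum is thus $\max(3,|L_1|,|L_2|)$.

For hardness, recall that subdividing an edge twice raises the independence number by one (Poljak 1974). Independent Set is consequently NP-hard for graphs $G$ supplied with a proper 3-coloring $\chi$. Form $G'$ by replacing each edge $uv$ with a path $u,u_v,v_u,v$, and give $u_v$ the color $\chi(u)+1\pmod3$. Make the vertices of $G'$ taxa, with colors as loci, and take a backbone tree on $|V(G')|+4$ further taxa, all comprehensive.

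In the first tree, attach each star $\{u\}\cup\{u_v:uv\in E(G)\}$ to its own backbone edge. In the second, attach each pair $\{u_v,v_u\}$ and each original vertex to its own edge. The union of the conflict graphs is exactly $G'$. ∎

Together with Theorem 4, this classifies all fixed numbers of trees and loci. The problem is polynomial for one tree or for two loci, and NP-hard otherwise.

## Discussion

Three loci are no barrier to exact deletion for a single tree. The important distinction is whether some taxon is fully sampled. If one is, the cost is $O^*(2^k)$, which is encouraging for matrices with thousands of taxa and about a dozen loci. In general, ETH forces an exponent that is nearly quadratic in $k$. Moreover, unless the polynomial hierarchy collapses, the general decision problem has no polynomial-time translation into satisfiability or integer programming feasibility. These results give a computational reason to complete the sequencing of one taxon before deleting others.

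The lower bounds concern worst cases, so heuristics may still do well on empirical matrices. The algorithm of Theorem 4 is not intended for practical use. Under ETH, the best power of $k$ in the exponent lies between 2 and 6, up to logarithmic factors, and we have not determined it.

## Appendix: Proofs of Proposition 3 and Theorem 4

### Proof of Proposition 3

We first express truthful probes by the acyclicity of a digraph, and then realize the digraph with loci. Encoding an order by quartets with two anchor taxa goes back to Steel (1992).

*The formula.*—Give each array control variables $R_i,C_j,P_i,Q_{j,b}$, for $1\le i,j\le K$ and $b\in\{0,1\}$. The *setting* for a probe $(i,j,v)$ is as follows:

- $R_{i'}$ is true exactly when $i'\ge i$.
- $C_{j'}$ is true exactly when $j'\ge j$.
- $P_i$ and $Q_{j,1-v}$ are false, and all other $P$'s and $Q$'s are true.

A binary decoder followed by prefix disjunctions computes the setting with $O(K)$ gates. Introduce a variable for each input and gate of these circuits and of $\Gamma$. This gives a CNF formula $\psi$ of size $O(mK+|\Gamma|)$, whose satisfying assignments describe exactly the accepted inputs and their settings.

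Add a variable $\nu$. Let $\Phi$ consist of the clauses of $\psi$, each with the literal $\nu$ added, and the clauses $\bar\nu\vee y$ for all other variables $y$. Its satisfying assignments are the all-true assignment $\sigma_0$ and the satisfying assignments of $\psi$ with $\nu$ false.

*The digraph.*—Fix a filling. For each assignment $\sigma$ define a digraph $D(\sigma)$ as follows. An arc that is *conditional on* a literal is present exactly when that literal is true.

For each clause $\lambda_1\vee\dots\vee\lambda_p$ of $\Phi$, take a directed cycle on $p\ge2$ new nodes, with its $h$th arc conditional on $\bar\lambda_h$. This part is acyclic exactly when the clause is satisfied.

For each array, take cell nodes $z_{ij}$, spacers $s_{i0},\dots,s_{iK}$, exits $e_{j,b}$, and a hub $o$.

- Row $i$ is the path $s_{i0},z_{i1},s_{i1},\dots,z_{iK},s_{iK}$. It is directed in this order if $R_i$ is true, and in reverse otherwise.
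- Column $(j,b)$ is the path through the $z_{ij}$ whose entry is $b$, in increasing order of $i$, followed by $e_{j,b}$. It is directed in this order if $C_j$ is true, and in reverse otherwise.
- The arc $o\to s_{i0}$ is conditional on $\bar P_i$, and $e_{j,b}\to o$ is conditional on $\bar Q_{j,b}$.

**Claim.** *Under the setting for $(i,j,v)$, the array's digraph is acyclic exactly when the probe is truthful.*

If the entry is $1-v$, then row $i$, column $(j,1-v)$ and the hub contain a cycle.

For the converse, place $z_{i'j'}$ at $(j',i')$, place $s_{i'j'}$ at $(j'+\frac12,i')$, and place $e_{j',b}$ at $(j',K+1)$. Call a point $(x,y)$ *right* if $x\ge j$ and *left* otherwise. Call it *upper* if $y\ge i$ and *lower* otherwise. Upper rows run rightward and lower rows leftward. Right columns run upward and left columns downward.

Within a quadrant both coordinates are monotone. Arcs between quadrants go only from the upper left or lower right to the upper right or lower left. Hence any cycle uses the hub, and so contains a path from $s_{i0}$, in the upper left, to $e_{j,1-v}$, in the upper right.

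This path must follow row $i$ as far as $z_{ij}$, because an earlier column arc would trap it in the lower left. After $z_{ij}$ its first coordinate cannot decrease, so it can use only column arcs. Thus $z_{ij}$ lies in column $(j,1-v)$, which proves the claim.

The digraph $D(\sigma_0)$ is acyclic, since its hubs are isolated, its rows and columns run forward, and $\sigma_0$ satisfies $\Phi$. Consequently,
$$\text{the filling is safe}\iff\sigma_0\text{ is the only }\sigma\text{ with }D(\sigma)\text{ acyclic}.\tag{1}$$

*Precedences and tracks.*—Take anchor taxa $\ell,\ell'$. In any tree, write $y<z$ if $y$ attaches to the $\ell$–$\ell'$ path strictly nearer to $\ell$ than $z$ does. If $<$ totally orders the other taxa, the tree is the caterpillar with that order. We specify loci together with their intended trees, and check below that $T$ induces these trees.

A *precedence* $y\prec z$ is the locus with quartet tree $\ell y|z\ell'$. It is displayed exactly when $y<z$.

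A *track* $\langle h,h';z_1,\dots,z_p;t,t'\rangle$, with $p\ge0$, consists of three loci. Two are the precedences $h\prec h'$ and $t\prec t'$. The third is the caterpillar with end cherries $\{h,h'\}$ and $\{t,t'\}$ and with the *body* $z_1,\dots,z_p$ between them in order. A tree displays the track exactly when one of the following holds:
$$h<h'<z_1<\dots<z_p<t<t'\qquad\text{(forward)},$$
$$t<t'<z_p<\dots<z_1<h<h'\qquad\text{(backward)}.$$
Sufficiency is immediate. For necessity, the $h$–$h'$ and $t$–$t'$ paths are disjoint, and each contains an edge of the anchor path. The path linking them therefore lies on the anchor path, and the body attaches to its interior in order.

*The loci.*—Each node other than a cell becomes a taxon. A cell has one taxon $z_{ij}^b$ for each value $b$ that its entry may take. A filling corresponds to the set $W$ that omits the unused taxon of every star and retains all other taxa.

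For every literal $\lambda$, add taxa $\lambda^1,\lambda^2$. For every variable $y$, add tracks $\langle y^1,y^2;\dots;\bar y^1,\bar y^2\rangle$ with the following bodies:

- the empty body;
- if $y=R_i$, one body for each $b$, consisting of all spacers and all taxa $z_{ij}^b$ of row $i$, in row order;
- if $y=C_j$, one body for each $b$, consisting of the taxa $z_{ij}^b$ in increasing order of $i$, followed by $e_{j,b}$.

For each arc $u\to v$ conditional on $\lambda$, add new taxa $f,g$, the precedences $u\prec f$ and $g\prec v$, and the track $\langle\lambda^1,f;\ ;g,\bar\lambda^1\rangle$.

Suppose a tree on $W$ displays all these trees, restricted to $W$. Define $\sigma$ by making $y$ true when its tracks are forward. These tracks agree in direction because they share their end pairs. If $\lambda$ is true, then $\lambda^1<\bar\lambda^1$. The track of an arc $u\to v$ conditional on $\lambda$ must then be forward, giving $u<f<g<v$. Row and column arcs also respect $<$. Hence $D(\sigma)$ is acyclic.

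Conversely, if $D(\sigma)$ is acyclic, form an order $\Omega(\sigma)$ from five consecutive groups:

1. the taxa $g$ of absent conditional arcs;
2. the pairs $\lambda^1,\lambda^2$ of true literals;
3. a topological order of $D(\sigma)$, with each present conditional arc subdivided as $u\to f\to g\to v$;
4. the pairs $\lambda^1,\lambda^2$ of false literals;
5. the taxa $f$ of absent conditional arcs.

This order satisfies every precedence and track. In particular, the tracks of absent arcs are backward.

*The tree.*—Choose $\Omega(\sigma_0)$ so that each array lists its rows one after another, followed by its exits and hub. Treating each cell as one position, this order works for every filling. Cut it into consecutive blocks $E_1,\dots,E_q$, where each row is one block and every other taxon is a block by itself. Then $q=O(mK+|\Gamma|)$.

Add taxa $\alpha,\omega$ and $\beta_h,\gamma_h$ for $0\le h\le q$. Add the *locking tracks* $\langle\alpha,\beta_h;\ ;\gamma_h,\omega\rangle$ and the precedences
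$$\alpha\prec\nu^1,\qquad\bar\nu^1\prec\omega,\qquad\gamma_{h-1}\prec\mathrm{first}(E_h),\qquad\mathrm{last}(E_h)\prec\beta_h\quad(1\le h\le q).$$
Let $T$ have anchors $\ell,\ell'$ and the order
$$\alpha,\beta_0,\gamma_0,E_1,\beta_1,\gamma_1,\dots,E_q,\beta_q,\gamma_q,\omega,\tag{2}$$
with the two taxa of each star attached as a cherry at their position. For every filling, $T|W$ displays all the intended trees restricted to $W$, so these are its induced subtrees. There are $O(mK+|\Gamma|)$ loci in total.

*Correctness.*—The two taxa of a star share no locus. By Lemma 1(a), a defining set of size at least $n-s$ must be the set $W$ of a filling.

Suppose the filling is safe. By (1), every tree in the stand has assignment $\sigma_0$. All rows are then forward, and $\alpha<\nu^1<\bar\nu^1<\omega$. This forces every locking track forward, and hence forces the whole order (2). So $W$ is defining.

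Suppose instead that the filling is unsafe. Then $D(\sigma)$ is acyclic for some $\sigma$ with $\nu$ false. In $\Omega(\sigma)$, insert $\omega,\alpha$, in that order, between groups 2 and 3. Put all $\gamma_h$ first and all $\beta_h$ last. Every added precedence holds, and the locking tracks are backward. The resulting caterpillar is a second tree in the stand. ∎

### Proof of Theorem 4

Try each taxon $r$ in turn, root $T$ at $r$, and seek a largest defining set that contains $r$ and has at least four taxa. If no choice of $r$ yields one, the optimum is 3.

Below, $W\ni r$ is taut and $|W|\ge4$. Put $S=T|W$ and $S_i=T|(W\cap L_i)$. The vertices of $S_i$ are the vertices of $S$ seen by $i$, and its edges are paths in $S$. Two vertices are *incomparable* if neither is an ancestor of the other.

*Placements.*—A *placement* of a vertex $v$ of $S$ in an unrooted binary tree $H$ is a vertex of $H$ of the same degree, together with a bijection between their incident edges. Placements of $u$ and $v$ are *aligned* if their images are distinct and the first and last edges of the path between the images correspond to those of the $u$–$v$ path in $S$. Alignment is transitive along a path of $S$, because a walk without backtracking in a tree is a path.

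A *host* is a binary tree whose leaves include $W$ and which displays every $S_i$. Equivalently, for each $i$ the vertices of $S_i$ have placements $\phi_i(v)$, with each taxon placed at itself, that align the ends of every edge of $S_i$. These placements are unique, since an interior vertex is the median of three taxa.

Call $v$ *twisted* in a host if two loci that see it place it differently. Since every edge of $S$ is distinguished, a host displays $S$ exactly when no vertex is twisted. So $W$ is defining exactly when no host has a twisted vertex.

Regard $H$ as a topological tree. If $i$ sees an interior vertex $v$, let $U_i(v)$ be the component of $H\setminus\{\phi_i(v)\}$ that corresponds to the parent edge of $v$.

**Lemma 8.** *Fix a host, and call a twisted vertex* lowest *if it has no twisted proper descendant.*

*(a) If $v$ is lowest, the sets $U_i(v)$, over the loci that see $v$, have empty intersection.*

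*(b) No $k+1$ twisted vertices are pairwise incomparable.*

*(c) Each lowest $v$ is seen by two loci $i,j$ such that every vertex incomparable with $v$ and seen by both is twisted.*

*Proof.* (a) Suppose the sets share a point, and root $H$ there. Let $v_1,v_2$ be the children of $v$. Each proper descendant of $v$ has a single placement $\phi$, and adjacent descendants are aligned.

Take a locus $i$ that distinguishes $vv_1$. Then $\phi(v_1)$ lies below $\phi_i(v)$, with its parent edge pointing toward the root. All taxa under $v_1$ therefore lie at or below $\phi(v_1)$. Locus $i$ also has a taxon under $v_2$, and this taxon does not lie there. The same holds with $v_1$ and $v_2$ exchanged, so $\phi(v_1)$ and $\phi(v_2)$ are incomparable.

For any locus $j$ that sees $v$, the two child edges of $\phi_j(v)$ lead downward to a taxon under $v_1$ and a taxon under $v_2$. Thus $\phi_j(v)$ is the lowest common ancestor of $\phi(v_1)$ and $\phi(v_2)$, with an edge bijection independent of $j$. So $v$ is not twisted, a contradiction.

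(b) By (a), each lowest $v$ has a locus $i$ with $r\notin U_i(v)$. If $i$ sees incomparable interior vertices $u$ and $v$, then $U_i(u)\cup U_i(v)=H$. Hence each locus serves at most one lowest vertex, and there are at most $k$ of them. Pairwise incomparable twisted vertices have distinct lowest vertices at or below them.

(c) By (a) and the Helly property for connected subsets of a tree, some $U_i(v)$ and $U_j(v)$ are disjoint. A vertex incomparable with $v$ and seen by both loci is placed by $i$ in the first set and by $j$ in the second. ∎

If $r$ is comprehensive, it lies in every $U_i(v)$. Part (a) then excludes twisted vertices, which proves Lemma 1(b).

*Marking.*—Fix a vertex $x\ne r$ of $T$. Write $W=A\cup B$, where $A\ne\emptyset$ is the part below $x$, and let $J$ be the set of loci that meet $B$. Let $S_A$ be the rooted subtree of $S$ on $A$. Which loci see its vertices depends only on $(A,J)$, and so does the following construction.

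For $i\ne j$, let $V_{ij}$ be the set of vertices of $S_A$ seen by both loci. Let $D_{ij}$ consist of the members of $V_{ij}$ that belong to no set of $k+1$ pairwise incomparable members of $V_{ij}$. Then $D_{ij}$ has at most $k$ lowest elements. Let $\Sigma$ be the subtree of $S_A$ spanned by its root and all the $D_{ij}$. It has at most $k^3$ leaves.

Mark the root of $\Sigma$ and each of its vertices with zero or two children in $\Sigma$. The remaining vertices of $\Sigma$ form $O(k^3)$ paths. Each vertex $v$ on such a path has one child outside $\Sigma$; let $Y_v$ be the taxa below that child. On every path and for every pair $i,j$, including $i=j$, mark the highest and lowest $v$ with $L_i\cap L_j\cap Y_v\ne\emptyset$, if there are any. In total, $O(k^5)$ vertices are marked.

**Lemma 9.** *In every host, every twisted vertex of $S_A$ is marked.*

*Proof.* By Lemma 8(b,c), each lowest twisted vertex of $S_A$ lies in some $D_{ij}$. Thus all twisted vertices of $S_A$ lie in $\Sigma$.

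Let $v\in\Sigma$ be unmarked. Two loci that share a taxon of $Y_v$ also share taxa in the other two branches at $v$. They therefore both see $v$ and place it identically. By Lemma 1(d), all loci that meet $Y_v$ agree, and these include every locus that sees $v$. ∎

*Summaries.*—Call an edge of $S_i$ *exposed* if its path in $S$ contains a marked vertex. There are $O(k^6)$ exposed edges over all loci, and they include all edges that leave $S_A$. Take the marked vertices, their neighbors in $S_A$, and the ends in $S_A$ of exposed edges. Let $N$ be the closure of this set under lowest common ancestors, so that $|N|=O(k^6)$.

The *summary* of $(A,J)$ records:

- the rooted tree induced on $N$, including the child edge through which each of its branches descends;
- which vertices of $N$ are taxa, which are marked, and which loci see each marked vertex;
- each exposed edge, by its locus and ends, with an end outside $S_A$ recorded only as "outside";
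- the loci that meet $A$.

It takes $O(k^6\log k)$ bits and is computable from $(A,J)$ in polynomial time. Call $(A,J)$ *admissible* if all edges within $S_A$ are distinguished.

**Lemma 10.** *For admissible $(A,J)$ with $|A\cup B|\ge4$, the summary and $B$ determine whether $A\cup B$ is defining.*

*Proof.* They determine the part of $S$ outside $S_A$, the loci that see its vertices, and the loci that see the root of $S_A$. They therefore determine whether $W=A\cup B$ is taut. Assume that it is.

Consider the following *reduced problem*. Choose a binary tree $H$, and place the vertices of $N$ and all vertices outside $S_A$. Each of these that is a taxon or an unmarked vertex of $N$ receives one placement, with distinct taxa at distinct leaves. Each of the others receives one placement for every locus that sees it. Require that:

1. for each locus, its exposed edges and its edges outside $S_A$ have aligned ends;
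2. two unmarked vertices that are adjacent in the tree induced on $N$ are aligned;
3. some vertex receives two different placements.

This problem depends only on the summary and $B$. If $W$ is not defining, a host with a twisted vertex solves it, by Lemma 9 and transitivity.

Conversely, take a solution. Since $N$ contains the neighbors of marked vertices, each vertex of $S_A$ outside $N$ is of one of two kinds. It lies on a path between consecutive unmarked vertices of $N$, or in a subtree disjoint from $N$ that hangs from such a path or from an unmarked vertex of $N$.

For each such path, subdivide an edge of the corresponding path in $H$ with the missing vertices in order, and attach fresh copies of their hanging subtrees. For a subtree that hangs from a vertex of $N$, attach a fresh copy to the corresponding edge at that vertex's placement. These operations preserve all existing alignments.

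Now every two adjacent unmarked vertices of $S_A$ are aligned. By transitivity, so are the ends of every unexposed locus edge in $S_A$. We have obtained a host with a twisted vertex, so $W$ is not defining. ∎

*The algorithm.*—Construct families $\mathcal F_x$ of taxon sets from the leaves of $T$ upward. At a leaf, put $\mathcal F_x=\{\emptyset,\{x\}\}$. At an interior vertex, form all unions of one set from each child's family. For every $J\subseteq\{1,\dots,k\}$ and every summary, keep one largest union $A$ for which $(A,J)$ is admissible and has that summary. Also keep $\emptyset$. Each family has $2^{O(k^6\log k)}$ members.

In any defining set $W\ni r$ with at least four taxa, the part below $x$ can be replaced by a member of $\mathcal F_x$ that is at least as large, leaving a defining set. This follows by induction: replace the parts below the two children in turn, and then apply Lemma 10 to their union.

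It remains to test $A\cup\{r\}$ for each $A$ in the family at the child of $r$. Check tautness directly, and then solve the reduced problem with $B=\{r\}$. It involves $O(k^6)$ placements. If it has a solution, it has one in a tree with $O(k^6)$ vertices: keep the subtree spanned by the placed vertices and their neighbors, and suppress vertices of degree two. Exhaustive search therefore takes time $2^{O(k^6\log k)}$. The total running time is $2^{O(k^6\log k)}n^{O(1)}$. ∎
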